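# Rare latent classes in categorical data: minimax rates and the gap between binary and polytomous responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing's error bound for the Grade of Membership model with Binomial responses assumes that all latent classes have comparable size. We determine how far this assumption can be relaxed, for fixed numbers of classes and response categories and well-conditioned item parameters. Consider $N$ subjects, $J$ items and sparsity $\rho$, and let $n$, at most a small multiple of $N$, bound the squared least singular value of the membership matrix from below. We find the minimax per-subject error at confidence $1-1/N$, up to constants. The result requires $\gamma=\rho^2Jn^2/N$ to lie outside a fixed interval and, for binary responses, $n$ to exceed a constant. For large $\gamma$, binary and polytomous responses give the same rate. For small $\gamma$ they can differ sharply: with dense data and bounded $n$, consistency requires $J\gg\sqrt{N\log N}$ items with two categories, while $J\gg\log N$ suffices with three. For a random two-class model with weak contrast and $J=O(N)$, below the spectral threshold, we also find the exact threshold for locating a lone pure subject, including its dependence on the number of categories.

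**Keywords:** Categorical data, Grade of Membership model, rare classes, minimax lower bound, sharp threshold

## 1. Introduction

Questionnaires and genotyping panels record one of a few categories for each subject and item. The Grade of Membership (GoM) model [2] explains such data by letting each subject mix $K$ latent classes. Some classes may be rare. An unusual clinical profile, for instance, may appear in full in one patient and only in traces in the others.

Qing [1] studied the GoM model with responses in $\{0,\dots,M\}$ drawn from Binomial distributions. Theorem 1 of [1] gives two spectral algorithms a per-subject error of $O(\sqrt{\log N/(\rho N)})$. It assumes that $K$ is fixed, $J\asymp N$, the data are not too sparse, the item parameters are well conditioned, and the membership matrix $\Pi$ satisfies $\sigma_K^2(\Pi)\asymp N$. This leaves three questions: (a) how small can a class be before this rate is lost? (b) what remains possible when a class is too small to show in the singular vectors? (c) are polytomous responses worth more than a constant factor?

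We keep $K$ and $M$ fixed and the item parameters well conditioned, and we assume only $\sigma_K^2(\Pi)\ge n$, where $1\le n\le N/(1024K)$. Our contributions are as follows.

- **Minimax rates.** At confidence $1-1/N$, the minimax per-subject error has order
$$\min\Big\{1,\ \sqrt{\frac{\log N}{\rho J}}+\sqrt{\frac{\log N}{\rho^2J\,x}}\Big\},\qquad x=\begin{cases}n,&\gamma\ge C_0,\\ 1,&\gamma\le 1/8,\ M\ge2,\\ \gamma,&\gamma\le1/8,\ M=1.\end{cases}$$
Here $\gamma=\rho^2Jn^2/N$ and $C_0$ is a constant. For $M=1$ the upper bounds need $n\ge4K+2$. In particular, when $J\asymp N$, the balance condition of [1] can be weakened from $n\asymp N$ to $n\ge C/\rho$, and the order $1/\rho$ cannot be lowered.

- **An optimal method without singular vectors.** For $M\ge2$, correcting one diagonal in GoM-SRM, the least accurate method in the experiments of [1], makes it rate-optimal when $\gamma\le1/8$.

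- **An exact threshold.** In a random two-class model with weak contrast and $J=O(N)$, the threshold for locating a lone pure subject is
$$\lambda_*^2\Big(\frac1{1-\gamma_*}-\frac1M\Big)=4\log N .$$
Here $\lambda_*^2$ and $\gamma_*$ are normalized versions of $\rho^2J$ and $\gamma$, and $\gamma_*$ stays below a constant smaller than one.

Section 2 reviews related works and Section 3 sets up the model. Section 4 describes two algorithms. Section 5 gives the minimax rates, Section 6 gives the exact threshold, and Section 7 concludes. The proofs are in the Appendix.

## 2. Related works

Spectral estimators of the GoM model were analyzed for binary responses in [3] and for polytomous responses in [1, 4]. A Gram matrix with deleted diagonal is used for sub-Gaussian data in [5]. All these guarantees rest on an accurate estimate of a singular subspace. The closest result that allows an arbitrary condition number is that of Zhou and Chen [6]. On our parameter class, their row-wise theorem requires $\rho Jn\gtrsim(\sqrt{NJ}+N)\log^2(N+J)$, and hence $\gamma\gtrsim\log^4N$. Up to logarithms, such a condition is necessary for subspace estimation [7]. Our results show that memberships can be recovered uniformly even when $\gamma\to0$.

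Lower bounds are known for the average membership error in networks [8] and for reconstruction in matrix-valued mixed membership models [9]. The two terms of our rate for large $\gamma$ have the same origin as the two terms of Ndaoud's threshold for Gaussian mixtures [10]. To our knowledge, neither the rates for small $\gamma$ nor the separation between $M=1$ and $M\ge2$ appears in the literature.

We borrow several techniques. Successive projection (SP) is analyzed in [11], and diagonal corrections for Binomial data appear in [12]. Our second algorithm inverts tests of linear relations, as in the Anderson–Rubin method [13] and in ancestry estimation [14]. Lemma 1 is the information-percolation bound of [15, 16]. Sums over self-avoiding paths are used as in [17]. Lemma 2 adapts the moment comparison method of [18, 19].

## 3. The Grade of Membership (GoM) model

The membership matrix $\Pi\in[0,1]^{N\times K}$ has rows summing to one, and $\Theta\in[0,M]^{J\times K}$ is the item parameter matrix. The responses are independent, with
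$$\mathscr R=\Pi\Theta',\qquad R(i,j)\sim\mathrm{Binomial}\big(M,\mathscr R(i,j)/M\big).$$
A subject is *pure* if its row of $\Pi$ is a standard basis vector. Let $\mathcal G$ be the set of pairs $(\Pi,\Theta)$ satisfying two conditions.

**(C1)** Every class has a pure subject, and $\sigma_K^2(\Pi)\ge n$.

**(C2)** The entries of $\Theta$ lie in $[0,\rho]$, and $\sigma_K(\Theta)\ge b\rho\sqrt J$.

We write $\mathcal I$ for an index set with $\Pi(\mathcal I,:)=I_K$. Pure subjects already force $\sigma_K^2(\Pi)\ge1$, so $n=1$ imposes no balance at all. If every subject is pure, $\sigma_K^2(\Pi)$ is the size of the smallest class.

Throughout, $K\ge2$, $M\ge1$ and $b\in(0,b_0]$ are fixed, where $b_0$ is a small constant depending on $K$. Constants $c,C,C_0$ depend only on $(K,M,b)$, and $c,C$ may change between lines. We take $N$ sufficiently large, $J\ge K$, $\rho\in(0,M]$ and $1\le n\le N/(1024K)$.

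| Symbol | Description |
|---|---|
| $L$ | $\log N$ |
| $\lambda$ | $\rho\sqrt J$ |
| $\gamma$ | $\lambda^2n^2/N$ |
| $r(x)$ | $\min\{1,\sqrt{L/(\rho J)}+\sqrt{L/(\lambda^2x)}\}$ |
| $q$ | smallest even integer that is at least $(2K+4)L$ |
| $\mathrm{off}(X)$ | $X$ with its diagonal set to zero |
| $\Vert X\Vert$, $\Vert X\Vert_{\max}$ | spectral norm, largest absolute entry |

*Table 1: Main symbols.*

The loss is the per-subject error used in [1],
$$\ell=\min_{\mathcal P}\max_{i\in[N]}\|\hat\Pi(i,:)-\Pi(i,:)\mathcal P\|_1,$$
where $\mathcal P$ ranges over permutation matrices. The minimax error $\varepsilon^*$ is the infimum of all $\varepsilon$ for which some estimator, possibly randomized, has $\mathbb P(\ell>\varepsilon)\le1/N$ throughout $\mathcal G$.

## 4. Algorithms

If a step of either algorithm is undefined or infeasible, it returns an arbitrary membership matrix.

### 4.1. The debiased GoM-SRM algorithm

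Consider first the oracle case in which $\mathscr A=\mathscr R\mathscr R'$ is known. SP uses only inner products, so it finds pure subjects from $\mathscr A$. Then $\Pi=\mathscr A(:,\mathcal I)\mathscr A(\mathcal I,\mathcal I)^{-1}$.

GoM-SRM [1] applies these steps to $RR'$, whose diagonal is biased. For $M\ge2$ the bias can be removed, because
$$\mathbb E\big[R(i,j)(R(i,j)-1)\big]=\tfrac{M-1}{M}\,\mathscr R(i,j)^2 .$$

**Algorithm 1.** Input: $R$, $K$ and $M\ge2$.

1. Let $\hat A$ be $RR'$ with its $i$-th diagonal entry replaced by $\frac M{M-1}\sum_jR(i,j)(R(i,j)-1)$. Set $G=\hat A$.
2. Repeat $K$ times: choose $i$ maximizing $G(i,i)$, append it to $\hat{\mathcal I}$, and replace $G$ by $G-G(:,i)G(i,:)/G(i,i)$.
3. Return $\max(0,\hat A(:,\hat{\mathcal I})\hat A(\hat{\mathcal I},\hat{\mathcal I})^{-1})$ with its rows normalized to sum to one.

Only the diagonal and $K$ columns of $\hat A$ are needed, so the cost is $O(NJK)$.

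### 4.2. The held-out score algorithm

In the oracle case, $\mathscr R(i,:)y=\Pi(i,:)\mathscr R(\mathcal I,:)y$ for every vector $y$ of item scores. In the real case we test this relation with scores that are independent of the responses being tested. The test is valid for uninformative scores too, so we can try many candidates without deciding which is best.

**Algorithm 2.** Input: $R,K,M,\rho,n,b$.

1. If $M\ge2$, replace each $R(i,j)$ by an independent $\mathrm{Bernoulli}(R(i,j)/M)$ variable and replace $\rho$ by $\rho/M$.
2. Assign each item to one of two groups by a fair coin, giving submatrices $R_1,R_2$. A superscript $S$ means that the rows in $S$ are set to zero.
3. For scores $y$ on the second group, define the norm $\nu(y)=(\mathbb E|\sum_j\zeta_jy_j|^q)^{1/q}$. The $\zeta_j$ are independent, equal $\pm1$ with probability $\rho/2$ each, and are zero otherwise.
4. For each set $S$ of $K+1$ subjects, let $\mathcal F(S)$ be the union of the column spaces of the following matrices.
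   - (F1) $(R_2^{S\cup I_0})'R_1^{S\cup I_0}R_1(I_0,:)'$, for each set $I_0$ of $K$ subjects.
   - (F2) $(R_2^S)'X$, where $X$ holds the top $K$ left singular vectors of $\mathrm{off}(R_1^S(R_1^S)')$, with each row projected onto the ball of radius $\sqrt{2/n}$.
   - (F3) The top $K$ left singular vectors of $(R_2^S)'R_1^S$, with each row projected onto the ball of radius $2\sqrt K/(b\sqrt J)$.
5. Return a membership matrix $\hat\Pi$ for which some $K$-tuple $I$ satisfies $\hat\Pi(I,:)=I_K$ and
$$\big|\big(R_2(i,:)-\hat\Pi(i,:)R_2(I,:)\big)y\big|\le24\,\nu(y)\quad\text{for all }i\notin I,\ y\in\mathcal F(I\cup\{i\}).\tag{1}$$

The last step consists of $O(N^{K+1})$ convex feasibility problems in $K$ variables. This algorithm serves to show that the lower bounds are attained, and we do not propose it for practical use.

## 5. Minimax rates

**Theorem 1 (lower bounds).** For every estimator, each of the following holds at some point of $\mathcal G$.

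(a) $\mathbb P(\ell>c\,r(n))\ge1/2$.

(b) If $\gamma\le1/8$, then $\mathbb P(\ell>c\,r(1))\ge1/2$.

(c) If $\gamma\le1/8$, $M=1$ and $\lambda^2\gamma\le L$, then $\mathbb P(\ell>c)\ge1/2$.

(d) If $\gamma\le1/8$ and $M=1$, then $\mathbb P(\ell>c\,r(\gamma))\ge N^{-1/2}/8$.

**Theorem 2 (upper bounds).** At every point of $\mathcal G$, each of the following holds with probability at least $1-1/N$.

(a) If $M\ge2$, Algorithm 1 has $\ell\le C\,r(1)$.

(b) If $n\ge4K+2$, Algorithm 2 has $\ell\le C\,r(n)$ when $\gamma\ge C_0$, and $\ell\le C\,r(\gamma)$ when $\gamma<C_0$.

Since $r(n)\asymp r(1)$ for $n<4K+2$, the two theorems combine as follows.

**Corollary 1.** Suppose $M\ge2$ or $n\ge4K+2$. Then
$$\varepsilon^*\asymp\begin{cases}r(n),&\gamma\ge C_0,\\ r(1),&\gamma\le1/8,\ M\ge2,\\ r(\gamma),&\gamma\le1/8,\ M=1.\end{cases}$$

Take $J\asymp N$ and $\rho N/\log N\to\infty$, so that $\gamma\asymp(\rho n)^2$. Under the hypothesis of Corollary 1, the rate of [1] is attainable once $n\ge C/\rho$. By Theorem 1(a), no estimator attains it when $\rho n\to0$.

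For dense data no range of $\gamma$ needs to be excluded. Indeed, if $\rho$ is fixed and $\gamma>1/8$, both theorems give the order $\min\{1,\sqrt{L/J}\}$.

**Corollary 2.** For fixed $\rho$,
$$\varepsilon^*\asymp\begin{cases}\min\Big\{1,\sqrt{\dfrac{\log N}J}\Big\},&M\ge2,\\[3mm] \min\Big\{1,\sqrt{\dfrac{\log N}J}+\dfrac{\sqrt{N\log N}}{nJ}\Big\},&M=1,\ n\ge4K+2.\end{cases}$$

For bounded $n$, a third response category therefore shortens the required test exponentially. With $M\ge2$, a subject whose profile differs from the rest is revealed by the dispersion of its own responses. With $M=1$, its row alone can look exactly like any other row, and it can be found only through weak correlations with the other subjects.

**Remark 1.** The gain relies on the Binomial law. Responses supported on $\{0,M\}$ can have the same means and are subject to the binary lower bound. So an argument that uses only independence, means and boundedness cannot prove Theorem 2(a).

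**Remark 2.** Some lower limit on $n$ is necessary when $M=1$. For fixed $n<2$, the error $\varepsilon^*$ stays bounded away from zero for every $J$, as shown at the end of Appendix A.2.

## 6. The exact threshold for locating a pure subject

The lower bounds come from a class that is spread thinly over many subjects. In a weak-contrast version of that example, we can compute the constants.

Let $i_*$ be uniform on $[N]$, and let $v_j,s_i$ be independent uniform signs. For known $a,p\in(0,1/2]$ and $t\in[0,1/2]$, let
$$R(i,j)\sim\mathrm{Binomial}\big(M,\,p(1+az_iv_j)\big),\qquad z_{i_*}=1,\qquad z_i=ts_i\ \ (i\ne i_*).\tag{2}$$
This is a two-class GoM model in which $i_*$ is the only pure subject of its class. Define
$$\delta=\frac{a^2p}{1-p},\qquad\lambda_*^2=(M\delta)^2J,\qquad\gamma_*=\lambda_*^2Nt^4,\qquad\Phi=\lambda_*^2\Big(\frac1{1-\gamma_*}-\frac1M\Big).$$
Here $M\delta$ plays the role of $\rho$, and $Nt^2$ plays the role of $n$. The value $\gamma_*=1$ corresponds to the usual spectral threshold for a rank-one signal.

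**Theorem 3.** Fix $M\ge1$. In model (2), let $N\to\infty$ with $a\to0$, $J\to\infty$, $J=O(N)$ and $\limsup\gamma_*<1$.

(a) If $\liminf\Phi/\log N>4$, some estimator finds $i_*$ with probability tending to one.

(b) If $\limsup\Phi/\log N<4$, every estimator finds $i_*$ with probability tending to zero.

The factor in $\Phi$ equals $\frac{M-1}M+\gamma_*+\gamma_*^2+\cdots$. The first term comes from pairs of trials by the same subject on the same item, and it vanishes exactly for binary responses. The term $\gamma_*^d$ comes from chains of responses through $d$ other subjects.

## 7. Conclusion

For fixed $K,M$ and well-conditioned item parameters, the cost of a rare class is governed by $\gamma$. Binary and polytomous responses share a minimax rate when $\gamma$ is large, and they separate when $\gamma$ is small. Three cases remain open: sparse data with $1/8<\gamma<C_0$; binary data with $2\le n<4K+2$; and whether the factor $\sqrt{\log N}$ in $r(\gamma)$ persists at constant confidence outside the range of Theorem 1(c).

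## Appendix A. Proofs under GoM

### A.1. Tools

We use the following standard facts [20–23].

- *Bernstein.* A sum of independent centered variables, each bounded by $B$ and with total variance at most $V$, has $L^q$-norm at most $C(\sqrt{qV}+qB)$. By Markov's inequality it obeys a bound of this order with probability at least $1-e^{-q}$.
- *Convex concentration.* A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $C\sqrt q$ with probability at most $e^{-q}$.
- *Wedin.* If $T$ has rank $K$, the sine of the largest angle between the top-$K$ left singular spaces of $T$ and $T+F$ is at most $2\|F\|/\sigma_K(T)$.
- *Fano.* For any law $Q$, a test among $P_1,\dots,P_m$ has average error at least $1-(\max_i\mathrm{KL}(P_i\|Q)+\log2)/\log m$.
- *Bretagnolle–Huber.* The two error probabilities of a test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.

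**Lemma 1** ([15, 16])**.** In a finite multigraph, let a root have sign $+1$ and the other vertices have independent uniform signs $\sigma_x$. Each edge $e$ independently passes the product $s$ of its two signs through a channel with output $Y_e$. Suppose $\mathrm{Var}(\mathbb E[s|Y_e])\le\eta_e\mathrm{Var}(s)$ for every law of $s$, where $\eta_e\le1$. Then
$$\mathbb E\big(\mathbb E[\sigma_x\mid(Y_e)_e]\big)^2\le\sum_{P}\prod_{e\in P}\eta_e,$$
where $P$ ranges over self-avoiding paths from the root to $x$.

*Proof.* Fix $e$, and let $Z$ denote the other observations. Since $s$ is binary, $\mathbb E[\sigma_x|s,Z]=\alpha(Z)+\beta(Z)s$. Adding $Y_e$ to $Z$ raises the mean squared conditional expectation by
$$\mathbb E\big[\beta^2\,\mathrm{Var}(\mathbb E[s|Y_e,Z]\mid Z)\big]\le\eta_e\,\mathbb E\big[\beta^2\,\mathrm{Var}(s|Z)\big].$$
The right side is the gain from revealing $s$ with probability $\eta_e$. Replace the channels by such revelations, one at a time. In the end, the conditional mean of $\sigma_x$ is $\pm1$ if revealed edges join $x$ to the root, and zero otherwise. A union bound over paths finishes the proof. ∎

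Consider one Bernoulli trial $B$ with success probability $p(1+us)$, where $p,|u|\le1/2$. Then $\mathrm{Var}(\mathbb E[s|B])=\mathrm{Cov}(s,B)^2/\mathrm{Var}(B)$ and $\mathrm{Var}(B)\ge p(1-p)(1-|u|)$. So we may take
$$\eta=\frac{pu^2}{(1-p)(1-|u|)}\le4pu^2.\tag{3}$$
In Appendices A.2 and A.5 we observe the $M$ trials behind each response. This gives an equivalent experiment, because the trials can be simulated from $R$ by placing the successes uniformly at random.

### A.2. Proof of Theorem 1

**A testing reduction.** Suppose that $\lceil N/4\rceil$ candidates and one reference subject share a membership row, except that under $P_i$ candidate $i$ is at $l_1$-distance at least $d$ from it. If $\ell\le d/5$, then $i$ is the candidate whose estimated row is farthest from that of the reference. By Fano's inequality,
$$\max_i\mathrm{KL}(P_i\|Q)\le L/8\quad\Longrightarrow\quad\text{this rule fails with average probability at least }3/4.\tag{4}$$

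**The first term of $r$.** Let $\Theta(j,k)=\frac\rho4(1+\mathbf 1\{j\equiv k\bmod K\})$, so that $\sigma_K(\Theta)\ge\frac\rho4\sqrt{\lfloor J/K\rfloor}$. Under $Q$ all subjects are pure, every class has at least $n$ members, and class 1 has at least $N/2$. Under $P_i$, candidate $i$ of class 1 is moved to $(1-\epsilon,\epsilon,0,\dots,0)$.

Bounding KL by $\chi^2$ on each trial gives $\mathrm{KL}(P_i\|Q)\le\rho J\epsilon^2/2$. By (4), the error exceeds $c\min\{1,\sqrt{L/(\rho J)}\}$ with probability at least $1/2$. This proves the whole theorem when $J\le CL$. We now assume $J\ge CL$ with $C$ large and treat the second term.

**A random family.** Let $v,v^{(3)},\dots,v^{(K)}$ be independent uniform sign vectors of length $J$. Give each class $k\ge3$ the profile $\frac\rho2(1+v^{(k)})$ and $\lceil n\rceil$ pure subjects. Every other subject has a position $z_i\in[-1/8,1/8]$ and means $\frac\rho2(1+z_iv_j)$. Its trials thus have success probability $p(1+z_iv_j)$, with $p=\rho/(2M)$.

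A *bulk* of $\lfloor N/2\rfloor$ subjects has $z_i=ts_i$, with independent uniform signs $s_i$. The remaining positions are deterministic, and are zero unless stated otherwise.

Let $z_-$ and $z_+$ be the extreme positions. Classes 1 and 2 have profiles $\frac\rho2(1+z_-v)$ and $\frac\rho2(1+z_+v)$, and $\Pi(i,2)=(z_i-z_-)/(z_+-z_-)$. In the designs for (a)–(d), $1/8\le z_+-z_-\le1/4$. These parameters belong to $\mathcal G$ with probability at least $1-N^{-2}$, for the following reasons.

- We have $\Theta=\frac\rho2[\mathbf 1,v,v^{(3)},\dots,v^{(K)}]\,T$, where $\|T\|_{\max}\le1$ and $|\det T|=z_+-z_-$. By Hoeffding's inequality, the sign matrix has least singular value at least $\sqrt{J/2}$, except with probability $Ce^{-cJ}$. This gives (C2) for small $b_0$.
- If $t=\sqrt{n/N}\le1/32$, each bulk sign occurs at least $N/8$ times, except with probability $2e^{-cN}$. The two corresponding membership rows form a $2\times2$ matrix with determinant at least $8t$ in absolute value and squared Frobenius norm at most 2. The block of classes 1 and 2 therefore has squared least singular value at least $(N/8)\cdot32t^2\ge n$. This gives (C1).
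- In the design with $t=0$, every class has at least $n$ pure subjects.

For $t=\sqrt{n/N}$ and $\gamma\le1/8$, the $M$ trials of one bulk response have total coefficient at most $\kappa=2\rho t^2$ by (3). Hence
$$\sum_{d\ge1}(NJ\kappa^2)^d=\sum_{d\ge1}(4\gamma)^d\le8\gamma.\tag{5}$$

**Parts (a)–(c).** Place $m$ anchor subjects at $1/8$. Under $P_i$, candidate $i$ is at $\epsilon\le1/8$. Under $Q$, all candidates are at zero. The separation in (4) is $d\ge8\epsilon$.

Reveal all other rows first, and then the trials of subject $i$ in order. Let $\mu_u$ be the conditional mean under $P_i$ of the relevant sign $v_j$ just before trial $u$. The chain rule gives
$$\mathrm{KL}(P_i\|Q)\le\sum_u\frac{p\epsilon^2}{1-p}\,\mathbb E\mu_u^2\le\rho J\epsilon^2\max_u\mathbb E\mu_u^2 .$$

Apply Lemma 1 with the items and bulk subjects as vertices. The trials of the anchors and the earlier trials of subject $i$ are edges from the root. Their total coefficient at each item is at most $(m+1)\rho$. Paths of length one therefore contribute at most $(m+1)\rho$. Longer paths contribute nothing if $t=0$, and at most $8(m+1)\rho\gamma$ under (5). When $M=1$ and $m=0$, no path of length one reaches the current item. We obtain the following bounds.

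| Part | Design | Bound on $\mathrm{KL}(P_i\Vert Q)$ |
|---|---|---|
| (a) | $t=0$, $m=\lceil n\rceil$ | $3n\lambda^2\epsilon^2$ |
| (b) | $t=\sqrt{n/N}$, $m=1$ | $4\lambda^2\epsilon^2$ |
| (c) | $t=\sqrt{n/N}$, $m=0$, $\epsilon=1/8$ | $\lambda^2\gamma/8$ |

In (a) and (b), take the largest $\epsilon\le1/8$ for which the bound is at most $L/8$. In (c), this holds by assumption. Apply (4) and subtract the probability $N^{-2}$ of leaving $\mathcal G$.

**Part (d).** Let $t=\sqrt{n/N}$, $a=1/16$ and $0<\epsilon\le1$. Two subjects have positions
$$(z_1,z_2)=(a,-a)\ \text{ under }Q,\qquad(z_1,z_2)=\Big(a(1+\epsilon),\,-\frac a{1+\epsilon}\Big)\ \text{ under }P.$$
The product $z_1z_2$ is the same under both laws. For a subject at zero, the largest membership weight is $1/2$ under $Q$ and at least $1/2+\epsilon/5$ under $P$. So an estimate with $\ell<\epsilon/10$ decides correctly between them. We claim that
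$$\mathrm{KL}(P\|Q)\le64\,\epsilon^2\lambda^2\gamma.\tag{6}$$

For $i=1,2$, write $R(i,j)=O_{ij}\mathbf 1\{y_{ij}=1\}$. Here the $O_{ij}$ are independent $\mathrm{Bernoulli}(\rho)$ variables, and the $y_{ij}$ are conditionally independent signs with means $z_iv_j$. Condition on $O$, and let $\mathcal A=\{j:O_{1j}+O_{2j}>0\}$.

Let $w_j$ be a copy of $v_j$ flipped independently with probability $1/4$. Put $d_1=z_1-a$ and $d_2=z_2+a$, so that $|d_1|,|d_2|\le a\epsilon$. Given $(v_j,w_j)$, generate $(y_{1j},y_{2j})$ from the positive mass function
$$\tfrac14\Big[1-a^2y_1y_2+2aw_j(y_1-y_2)+\tfrac43\big(v_j-\tfrac{w_j}2\big)(d_1y_1+d_2y_2)\Big].\tag{7}$$
Averaging over $w_j$ gives $\frac14(1+z_1v_jy_1)(1+z_2v_jy_2)$, as required. Under $Q$, expression (7) does not involve $v_j$ and is at least $1/8$.

Reveal the bulk responses $Y$ and $w_{\mathcal A}$, whose joint law is the same under $P$ and $Q$. Then reveal the pairs for $j\in\mathcal A$ in order. The remaining rows are independent of these variables and have the same law under both hypotheses.

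Let $\mu_j$ be the conditional mean of $v_j$ under $P$ just before pair $j$. The conditional law of that pair is (7) with $\mu_j$ in place of $v_j$. Its $\chi^2$-divergence from the law under $Q$ is at most
$$\tfrac{32}9(d_1^2+d_2^2)(\mu_j-w_j/2)^2\le\epsilon^2(\mu_j-w_j/2)^2 .$$

Put $Z_j=(Y,v_{\mathcal A\setminus\{j\}})$. The past is generated from $(w_j,Z_j)$ and independent noise, and $w_j/2=\mathbb E[v_j|w_j]$. Writing $\mathsf I$ for mutual information, Pinsker's inequality and data processing give
$$\mathbb E(\mu_j-w_j/2)^2\le2\,\mathsf I(v_j;Z_j\mid w_j)\le2\,\mathsf I(v_j;Z_j)\le2\,\mathbb E(\mathbb E[v_j|Z_j])^2 .$$
The second inequality holds because $w_j$ and $Z_j$ are independent given $v_j$. The third bounds KL by $\chi^2$.

Apply Lemma 1 with noiseless edges from the root to $\mathcal A\setminus\{j\}$. By (5), the last expression is at most $16\gamma(|\mathcal A|-1)/J$. Summing over $j\in\mathcal A$ and using $\mathbb E[|\mathcal A|(|\mathcal A|-1)]\le4\rho^2J^2$ proves (6).

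Take $\epsilon^2=\min\{1,L/(128\lambda^2\gamma)\}$. By the Bretagnolle–Huber inequality, one of the two error probabilities is at least $N^{-1/2}/4$. Subtracting $N^{-2}$ proves (d). ∎

*Proof of Remark 2.* Take $t=0$ and compare the positions $(a,a)$ with $(a(1+\epsilon),a/(1+\epsilon))$. After averaging over $v$, the binary data have the same law, because that law depends on the two positions only through their product. The two rows coincide in one case and differ by order $\epsilon$ in the other. For fixed $n<2$, both membership matrices satisfy (C1) if $\epsilon$ is a sufficiently small constant, and (C2) holds as before. The case $J\le CL$ is covered by Theorem 1(a). ∎

### A.3. Proof of Theorem 2(a)

Since $\ell\le2$, we may assume that $\eta=\sqrt L/\lambda$ is smaller than a suitable constant. Each entry of $\hat A$ is a sum of $J$ independent variables in $[0,M^2]$ with means at most $\rho^2$, and $\mathbb E\hat A=\mathscr A$. By Bernstein's inequality, $\|\hat A-\mathscr A\|_{\max}\le C\eta\lambda^2$ with probability at least $1-1/N$.

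We prove two statements by induction over the $K$ steps.

1. The membership rows selected so far are within $C\eta$ of distinct basis vectors, indexed by a set $\mathcal K$.
2. The matrix $G/\lambda^2$ is entrywise within $C\eta$ of the Gram matrix of the vectors $\sum_k\Pi(i,k)h_k$. Here $h_k$ is the component of $\Theta(:,k)/\lambda$ orthogonal to the columns indexed by $\mathcal K$.

We have $h_k=0$ for $k\in\mathcal K$. For $k\notin\mathcal K$, condition (C2) gives $b\le\|h_k\|\le1$ and $\|h_k-h_l\|\ge b$ for all $l\ne k$. Let $H=\max_k\|h_k\|^2$, and let $\pi$ be the next selected row. Because every class has a pure subject,
$$C\eta\ge H-\Big\|\sum_k\pi_kh_k\Big\|^2=\sum_k\pi_k(H-\|h_k\|^2)+\sum_{k<l}\pi_k\pi_l\|h_k-h_l\|^2 .$$

Choose $k$ with $\pi_k\ge1/K$. The first sum rules out $k\in\mathcal K$. The second then gives $1-\pi_k\le C\eta$. The pivot column of $G/\lambda^2$ is thus within $C\eta$ of the ideal column for class $k$, and the pivot is at least $b^2/2$. So the update preserves statement 2, with a larger constant.

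After $K$ steps and a relabelling of the classes, $\hat A(:,\hat{\mathcal I})$ and $\hat A(\hat{\mathcal I},\hat{\mathcal I})$ are entrywise within $C\eta\lambda^2$ of $\Pi\Theta'\Theta$ and $\Theta'\Theta$. By (C2), $\hat A(:,\hat{\mathcal I})\hat A(\hat{\mathcal I},\hat{\mathcal I})^{-1}$ is entrywise within $C\eta$ of $\Pi$. Truncation and normalization preserve this order. ∎

### A.4. Proof of Theorem 2(b)

The following lemma avoids logarithmic losses at every aspect ratio.

**Lemma 2.** Let $E$ be an $m\times m'$ matrix with independent centered entries, bounded by 1 and with variances at most $\rho\le1$. If $q\le m$, then with probability at least $1-3me^{-q}$,
$$\|\mathrm{off}(EE')\|\le C\big(\rho\sqrt{mm'}+\rho m+q\big).$$

*Proof.* Expand $\mathbb E\,\mathrm{tr}\,[\mathrm{off}(EE')^q]$ over closed bipartite walks in which consecutive rows differ. Only walks that use each of their edges at least twice contribute. Group these walks by shape, that is, up to relabelling of rows and columns.

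A shape with $\alpha$ rows, $\beta$ columns and $f$ distinct edges contributes at most $m^\alpha m'^\beta\rho^f$. Each column has two distinct neighbours, so $f\ge2\beta$. By connectedness, $f\ge\alpha+\beta-1$. Put $x=\max(\rho m,q)\le m$ and $y=\rho^2mm'/x$. Then
$$m^{\alpha-1}m'^\beta\rho^f=(xy)^\beta(\rho m)^{f-2\beta}m^{-(f-\alpha-\beta+1)}\le x^{\alpha-1}y^\beta .$$

Let $Z$ be an $m_1\times m_2$ matrix with $m_1=\lceil x\rceil+q\le3x$ and $m_2=\lceil y\rceil+q$. Its entries are independent, equal to 2 with probability $1/3$ and to $-1$ otherwise. They are centered, and all their moments of order at least two exceed 1. Since $\alpha,\beta\le q$, each shape has at least $x^\alpha y^\beta$ labellings in $Z$. Hence
$$\mathbb E\,\mathrm{tr}\,[\mathrm{off}(EE')^q]\le\frac mx\,\mathbb E\,\mathrm{tr}\,[\mathrm{off}(ZZ')^q]\le3m\,\mathbb E\big(2\|ZZ'-2m_2I\|\big)^q .$$

By [21, Theorem 4.6.1], $\|ZZ'-2m_2I\|\le C(\sqrt{m_2(m_1+u)}+m_1+u)$ with probability at least $1-2e^{-u}$. As $q\le m_1$, its $L^q$-norm is at most $C(\sqrt{m_1m_2}+m_1)\le C(\sqrt{xy}+x)$. Markov's inequality completes the proof. ∎

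**Reductions.** Step 1 of the algorithm produces a binary GoM model with item parameters $\Theta/M$, so we may take $M=1$. Let $\varepsilon$ be the claimed rate, $r(n)$ or $r(\gamma)$. We first fix $C_0$ large. We may then assume that $\varepsilon$ is below a small constant, so that $\rho J\ge CL$ with $C$ large.

By Hoeffding's inequality, both groups of items satisfy $\sigma_K(\Theta_g)\ge b\lambda/2$, $g=1,2$, except with probability $Ce^{-cJ}\le N^{-3}$. Condition on such a split, and write $E_g=R_g-\Pi\Theta_g'$.

Below, "with high probability" means outside an event of probability at most $CNe^{-q}$. This permits a union bound over all $S$. With high probability, every row of $R$ has at most $C\rho J$ ones.

**Step 1: one good score matrix suffices.** By symmetrization and expansion of the even power, $E_2(i,:)y$ has $L^q$-norm at most $2\nu(y)$ for each fixed $y$. So its absolute value exceeds $6\nu(y)$ with probability at most $e^{-q}$.

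Each subspace in $\mathcal F(S)$ is independent of $E_2(S,:)$, and its $\nu$-unit sphere has a $1/2$-net of size at most $5^K$. Outside an event of probability $CN^{2K+1}e^{-q}$, therefore,
$$|E_2(i,:)y|\le12\nu(y)\quad\text{for all }S,\ i\in S,\ y\in\mathcal F(S).$$
On this event $(\mathcal I,\Pi)$ satisfies (1). Moreover, every solution of (1) satisfies
$$\big|\big(\Pi(i,:)-\hat\Pi(i,:)\Pi(I,:)\big)\Theta_2'y\big|\le48\nu(y)\quad\text{for }i\notin I,\ y\in\mathcal F(I\cup\{i\}).$$

Call a matrix $Y$ with $K$ columns in $\mathcal F(S)$ *good* if
$$\sigma_K(\Theta_2'Y)\ge c\lambda^2\qquad\text{and}\qquad\max_k\nu(Y(:,k))\le C\lambda^2\varepsilon .$$
If every $S$ has a good matrix, then $\|\Pi(i,:)-\hat\Pi(i,:)\Pi(I,:)\|_1\le C\varepsilon$ for all $i$. Applying this to a pure subject of class $k$ shows that some row of $\Pi(I,:)$ has $k$-th entry at least $1-C\varepsilon>1/2$. These rows are distinct for distinct $k$. So $\Pi(I,:)$ is within $C\varepsilon$ of a permutation matrix, and $\ell\le C\varepsilon$.

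It remains to find a good matrix for a fixed $S$. From now on, $\Pi_0$, $R_g$ and $E_g$ have the rows in $S$ set to zero. In Step 3 the rows in $\mathcal I$ are also set to zero. At most $2K+1\le n/2$ rows are affected, so $\sigma_K^2(\Pi_0)\ge n/2$.

Write $\Pi_0=UT$ and $\Theta_g=V_gT_g$, where $U$ and $V_g$ have orthonormal columns. The rows of $U$ have length at most $\sqrt{2/n}$, and those of $V_g$ have length at most $2\sqrt K/(b\sqrt J)$.

**Step 2: from subject weights to item scores.** Let $W$ be independent of $R_2$, with $\Pi_0'W=I_K$. Put
$$Y=R_2'W=\Theta_2+E_2'W,\qquad\varepsilon_W=\sqrt{\frac L{\rho J}}+\frac{\|W\|\sqrt L}\lambda+\frac{\|W\|_{\max}L}{\lambda^2}.$$
We show that $Y$ satisfies the two inequalities of a good matrix with high probability, provided $\varepsilon_W\le C\varepsilon$.

Bernstein's inequality gives $\nu(\Theta_2(:,k))\le C\sqrt{\rho^3JL}\le C\lambda^2\varepsilon_W$. For a column $w$ of $W$, condition on $W$ and $\zeta$ and apply the same inequality:
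$$\mathbb E\big[\nu(E_2'w)^q\mid W\big]=\mathbb E\big[|w'E_2\zeta|^q\mid W\big]\le\mathbb E_\zeta\big[C\sqrt{q\rho}\,\|w\|_2\|\zeta\|_2+Cq\|w\|_\infty\big]^q\le(C\lambda^2\varepsilon_W)^q .$$
The last step holds because $\|\zeta\|_2$ has $L^q$-norm at most $C\sqrt{\rho J}$. Markov's inequality now bounds $\nu(E_2'w)$.

Finally, Bernstein's inequality gives $\|\Theta_2'E_2'W\|\le C\lambda^2\varepsilon_W$. Since $\sigma_K(\Theta_2'\Theta_2)\ge b^2\lambda^2/4$, the claim follows.

**Step 3: the case $\min(n,\gamma)<C_0$.** Here $\varepsilon\asymp r(\min(n,\gamma))$, and smallness of $\varepsilon$ gives $\lambda^2\ge CL$. Use (F1) with $I_0=\mathcal I$. Let $B$ consist of the original rows $\mathcal I$ of $R_1$, and set
$$X=R_1B'=\Pi_0G+Z,\qquad G=\Theta_1'B',\qquad Z=E_1B'.$$
With high probability $\|G-\Theta_1'\Theta_1\|\le C\sqrt{\rho^3JL}$, so $\sigma_K(G)\ge c\lambda^2$.

Condition on $B$, which is independent of $E_1$ and has at most $C\rho J$ ones in each row. The entries of $Z$ and of $U'Z$ have variance at most $C\lambda^2$. With high probability they are all at most $C\lambda\sqrt L$ in absolute value. The rows of $Z$ are independent, so Bernstein's inequality for the squared entries, truncated at $C\lambda^2L$, gives
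$$\|Z\|_F^2\le C\lambda^2(N+L^2)\le C\lambda^2N .$$

It follows that $\sigma_K(U'X)\ge c\lambda^2\sqrt n$. The matrix
$$W=X(\Pi_0'X)^{-1}=\big[U+(I-UU')Z(U'X)^{-1}\big](T')^{-1}$$
then satisfies $\|W\|\le C(n^{-1/2}+\gamma^{-1/2})$. Since $\|W\|_{\max}\le\|W\|$ and $\lambda^2\ge L$, we get $\varepsilon_W\le C\varepsilon$. By Step 2, $R_2'W$ is good.

**Step 4: the case $\min(n,\gamma)\ge C_0$ and $N\le J$.** We use the following consequence of Wedin's bound. Consider a matrix
$$(X_1+\Delta_1)(X_2+\Delta_2)'+F,\qquad\sigma_K(X_g)\ge\sigma,\quad\|\Delta_g\|\le\eta\sigma,\quad\|F\|\le\eta\sigma^2,\tag{8}$$
where $X_1,X_2$ have $K$ columns and $\eta$ is small. Its top $K$ left singular vectors are within $C\eta$, in Frobenius norm, of an orthonormal basis for the column space of $X_1$. Indeed, the product has $K$-th singular value at least $\sigma^2/4$, and its column space is within angle $C\eta$ of that of $X_1$. No upper bound on $\|X_g\|$ is needed.

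Since $R_1(I-V_1V_1')=E_1(I-V_1V_1')$, we have $\mathrm{off}(R_1R_1')=(R_1V_1)(R_1V_1)'+F$, where
$$R_1V_1=\Pi_0T_1'+E_1V_1,\qquad F=\mathrm{off}(E_1E_1')-(E_1V_1)(E_1V_1)'-\mathrm{diag}(R_1R_1'-E_1E_1').$$
Convex concentration gives $\|E_1V_1\|_F^2\le C(\rho N+L)$. The bound on the row sums shows that the diagonal term has norm at most $C\lambda^2$. Together with Lemma 2, this gives, with high probability,
$$\|F\|+\|E_1V_1\|^2\le C\big(\rho\sqrt{NJ}+L+\lambda^2\big)\le C\lambda^2n\big(\gamma^{-1/2}+\varepsilon^2+n^{-1}\big).$$

So (8) holds with $\sigma=c\lambda\sqrt n$ and a small $\eta$. The row projection in (F2) cannot increase the distance to an orthonormal basis for the column space of $U$. Hence $\sigma_K(U'X)\ge1/2$. The matrix $W=X(\Pi_0'X)^{-1}$ then has $\|W\|\le C/\sqrt n$ and $\|W\|_{\max}\le C/n$. Thus $\varepsilon_W\le C(\varepsilon+\varepsilon^2)$, and Step 2 applies.

**Step 5: the case $\min(n,\gamma)\ge C_0$ and $J<N$.** Now
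$$R_2'R_1=(R_2'U)(R_1'U)'+E_2'E_1-(E_2'U)(E_1'U)',\qquad R_g'U=\Theta_gT'+E_g'U .$$
The matrix $E_2'E_1$ is a block of $\mathrm{off}(E'E)$, where $E=[E_1,E_2]$. By Lemma 2 and convex concentration, with high probability $\|E_2'E_1\|$ and $\|E_g'U\|^2$ are at most
$$C(\rho\sqrt{NJ}+L)\le C\lambda^2n(\gamma^{-1/2}+\varepsilon^2).$$

Again (8) applies, so the matrix $X$ in (F3) satisfies $\sigma_K(V_2'X)\ge1/2$. For $Y=\lambda X$ we obtain $\sigma_K(\Theta_2'Y)\ge b\lambda^2/4$ and
$$\nu(Y(:,k))\le C\lambda\big(\sqrt{\rho L}+L/\sqrt J\big)\le C\lambda^2\sqrt{L/(\rho J)} .$$
So $Y$ is good. The total failure probability over all steps is at most $CN^{-3}\le1/N$. ∎

### A.5. Proof of Theorem 3

Let $P_i$ be the law of the trials given $i_*=i$. Let $Q_i$ be the same law with $z_i=0$, and let $Q$ be the law with $z_l=ts_l$ for every subject $l$. We first prove that, under $P_i$, the likelihood ratio $\mathcal L_i=dP_i/dQ_i$ satisfies
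$$\mathbb E\,|\log\mathcal L_i-\Phi/4|=o(\Phi)+O(\sqrt\Phi).\tag{9}$$

Reveal the other rows, and then the trials $B_u$ of subject $i$, item by item. Write $v_u$ for the sign of the item of trial $u$, and $\mu_u$ for its conditional mean given the past. Put $\xi_u=a(B_u-p)/(1-p)$. Then
$$\mathcal L_i=\prod_u(1+\mu_u\xi_u),\qquad|\xi_u|\le a,\qquad\mathbb E[\xi_u|v]=\delta v_u,\qquad\mathbb E[\xi_u^2|v]=\delta(1+O(a)).$$

**Step 1: an upper bound on the information.** Form the graph of Appendix A.2, with the earlier trials of subject $i$ as root edges. Give each root edge weight $\delta$ and every other edge weight $\delta t^2$. By (3), these weights multiplied by $(1-a)^{-1}$ are valid coefficients in Lemma 1.

Suppose $u$ is trial number $m$ on item $j$. The paths of length one to this item have total weight $(m-1)\delta$. The paths through $d\ge1$ other subjects have total weight at most $(j-1)M\delta\gamma_*^d/J$, with asymptotic equality for fixed $d$. Summing over $u$ and using $\limsup\gamma_*<1$ gives
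$$\delta\sum_u\mathbb E\mu_u^2\le(1+o(1))\frac{\lambda_*^2}2\Big(\frac{M-1}M+\sum_{d\ge1}\gamma_*^d\Big)=(1+o(1))\frac\Phi2.\tag{10}$$

**Step 2: approximating $\mu_u$ by paths.** For a trial $e$ of another subject, put $\xi_e=at(B_e-p)/(1-p)$. Fix $D\ge1$. Let $h_u$ be the sum of $\prod_{e\in P}\xi_e$ over the paths $P$ of Step 1 with $d\le D$, and put $X=\delta\sum_uv_uh_u$. Note that $h_u$ depends only on the past.

Multiply each $\xi_e$ by the signs of its two endpoints. Given the signs, the resulting variables are independent. Each has mean equal to the weight of its edge, and second moment equal to $1+O(a)$ times that weight. Their product along $P$ is $v_u\prod_{e\in P}\xi_e$. The count in Step 1 therefore gives
$$|\mathbb EX-\Phi/2|\le(\gamma_*^D+o(1))\Phi/2.\tag{11}$$

Next consider pairs of paths that share a vertex other than the root. Suppose their union has $\alpha$ subjects, $\beta$ items, $f_0\in\{1,2\}$ root edges and $f$ other edges. Every subject has degree at least two, so $f\ge2\alpha$. The union with the root removed is connected, so $\alpha+\beta-f\le1$. This inequality is strict if that graph contains a cycle, where parallel edges count as a cycle.

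There are $O_D(1)$ shapes of such pairs. The pairs of one shape contribute a total expected product of at most
$$C_DN^\alpha J^\beta\delta^{f_0}(\delta t^2)^f\le C_D\,\delta^{f_0}\gamma_*^\alpha(J\delta t^2)^{f-2\alpha}J^{\alpha+\beta-f}\le C_D\,\delta^{f_0}\frac\Phi{\lambda_*^2}J^{\alpha+\beta-f}.\tag{12}$$
Here we used $J\delta t^2\le\sqrt{\gamma_*J/N}=O(1)$. We also used $\gamma_*^\alpha\le2\Phi/\lambda_*^2$, which holds because $\alpha=0$ is possible only when $M\ge2$.

Only pairs that share an edge contribute to $\mathrm{Var}(X)$. So (12) gives $\mathrm{Var}(X)\le C_D\delta\Phi$.

In $\delta\sum_u\mathbb Eh_u^2$, pairs of identical paths contribute at most $(1+o(1))\Phi/2$. Two distinct paths to the same item either have $f_0=2$ or form a cycle that avoids the root. By (12), these pairs contribute at most $C_D(\delta+1/J)\Phi=o(\Phi)$.

Since $\mathbb E[h_u\mu_u]=\mathbb E[h_uv_u]$, expanding the square and using (10) and (11) yields
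$$\delta\sum_u\mathbb E(h_u-\mu_u)^2\le(\gamma_*^D+o(1))\Phi.\tag{13}$$

**Step 3: concentration.** We have
$$X-\delta\sum_u\mu_uh_u=\sum_u(\xi_u-\delta\mu_u)h_u-\sum_u(\xi_u-\delta v_u)h_u .$$
The first sum on the right is a martingale for the observed past. The second is a martingale once the signs are added to the past. Each has second moment $O(\Phi)$.

By (10), (13) and the Cauchy–Schwarz inequality, replacing $h_u$ by $\mu_u$ in $\delta\sum_u\mu_uh_u$ costs at most $(C\gamma_*^{D/2}+o(1))\Phi$ in expected absolute value. Combining this with (11) and the bound on $\mathrm{Var}(X)$, and recalling that $D$ is arbitrary, we obtain
$$\mathbb E\Big|\delta\sum_u\mu_u^2-\Phi/2\Big|=o(\Phi)+O(\sqrt\Phi).$$

Finally,
$$\log\mathcal L_i=\sum_u\mu_u\xi_u-\tfrac12(1+O(a))\sum_u\mu_u^2\xi_u^2 .$$
Each of the two sums equals $(1+O(a))\,\delta\sum_u\mu_u^2$ plus a martingale with second moment $O(\Phi)$. This proves (9).

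**Step 4: the threshold.** Given all the signs, changing one position $z_l$ between $0$ and $ts_l$ multiplies the density by $MJ$ independent factors of mean one. For fixed $k\ge2$, each factor has $k$-th moment at most $1+C_k\delta t^2$, in either direction. Since $J\delta t^2=O(1)$, Hölder's inequality gives the following comparison:
$$\text{an event of probability }x\text{ under one law has probability at most }C_kx^{1-1/k}\text{ under the other.}\tag{14}$$

For (a), choose the subject $l$ that maximizes $\mathcal L_l$. By (9), there is $\epsilon>0$ such that $\mathcal L_{i_*}>N^{1+\epsilon}$ with probability tending to one. Now let $l\ne i_*$. If $z_l$ were zero, $\mathcal L_l$ would have conditional mean one, whatever the other rows are. Markov's inequality and (14) give
$$\mathbb P(\mathcal L_l>N^{1+\epsilon})\le C_kN^{-(1+\epsilon)(1-1/k)}=o(1/N)$$
for large $k$. A union bound over $l$ proves (a).

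For (b), equation (9) gives $\epsilon>0$ with $P_i(\mathcal L_i>N^{1-\epsilon})\to0$. For any estimator $\hat\imath$, comparison (14) and concavity give
$$\frac1N\sum_iP_i(\hat\imath=i)\le o(1)+N^{-\epsilon}\sum_iQ_i(\hat\imath=i)\le o(1)+C_kN^{-\epsilon}\sum_iQ(\hat\imath=i)^{1-1/k}\le o(1)+C_kN^{1/k-\epsilon}.$$
This tends to zero when $k>1/\epsilon$. ∎
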